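# The Error Floor of Frank-Wolfe with Adaptive Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaSFW algorithm of Combettes, Spiegel, and Pokutta replaces each projection in AdaGrad by $K$ Frank-Wolfe iterations. Its known guarantees get worse as $K$ grows, and they do not cover the version used to train neural networks, which has a constant batch-size $b$, an unclipped metric, and uncapped steps. We determine what the inner iterations achieve in that version. With gradient noise $\sigma$, a constraint set of diameter $D$, and a well-conditioned metric, its worst-case limiting error is of order
$$\frac{\sigma D}{\sqrt b}\min\Big\{1,\Big(\frac{D^2}{r^2K}\Big)^{1/4}\Big\},$$
where $r$ is the distance from the iterates to the extreme points. Without control on $r$, no value of $K$ gains more than a constant factor over $K=1$, even in dimension five. Averaging the inner iterates with decreasing weights lowers the error to $\sigma D/\sqrt{bK}$ on every set, with no additional oracle call, and no other convex combination does better. The upper bounds extend to nonconvex objectives. We also obtain the sharp last-iterate rate of the duality gap of Frank-Wolfe with line search on projection problems.

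## 1 Introduction

We study problems of the form
$$\min_{x\in\mathcal C}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},\tag{1}$$
with smooth functions $f_i$ and a compact convex set $\mathcal C\subset\mathbb R^n$ that is accessed through linear minimizations.

The Frank-Wolfe algorithm (FW) (Frank and Wolfe, 1956) needs one linear minimization per iteration. Its direction is a nonlinear function of the gradient, so an unbiased gradient estimator gives a biased step, and stochastic FW is analyzed with growing batch-sizes (Hazan and Luo, 2016). AdaGrad (Duchi et al., 2011) converges with any batch-size, but it must compute a non-Euclidean projection at each iteration.

AdaSFW (Combettes et al., 2020; see also Braun et al., 2022, Section 4.1.7) lies between the two. Like conditional gradient sliding (Lan and Zhou, 2016), it approximates the projection by FW. Unlike sliding, it stops after a fixed number $K$ of inner iterations. The existing analysis credits only the first of these with progress. With a constant batch-size $b$ and gradients bounded by $G$, the proof of Combettes et al. (2020, Theorem 3.1) leaves a limiting error of $(K+1)GD/\sqrt b$. Yet the limit $K\to\infty$ is AdaGrad, whose limiting error is zero. This suggests a question:

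> *Can inner iterations take the place of samples, and at what exchange rate?*

Other projection-free methods converge with constant batch-sizes by carrying a gradient estimate across iterations (Mokhtari et al., 2020; Zhang et al., 2020; Négiar et al., 2020). For online learners with unrestricted memory, the minimax regret with $K$ linear minimizations per round is also known (Weibel et al., 2026; Aggarwal, 2026). These results do not address the bias of a truncated projection. The difficulty is that AdaSFW returns the *last* inner iterate. After $K$ iterations of FW with line search, the best duality gap is $\mathcal O(1/K)$ (Jaggi, 2013), but the only general bound we know for the last one is $\mathcal O(1/\sqrt K)$ (Lacoste-Julien and Jaggi, 2015, Theorem 2).

**Contributions.** We answer the question with upper and lower bounds that match for every $K\ge2$ and every $b$ (Table 1). Away from the extreme points, $K$ inner iterations are worth a $\sqrt K$-fold increase of the batch-size. Near an extreme point, they can be worth nothing. After a simple change to the output of the inner loop, they are worth a $K$-fold increase everywhere. The upper bounds hold almost surely, for every learning rate, without clipping. For deterministic FW on projection problems, we improve the last-iterate duality gap to $\mathcal O(K^{-3/4})$ away from the extreme points. We show that this rate and the general rate $K^{-1/2}$ are both sharp.

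**Table 1.** Worst-case limiting error when the adaptive metric has a bounded condition number.

| Output of the inner loop | Limiting error | Theorems |
|---|---|---|
| Last iterate | $\Theta(\sigma D/\sqrt b)$ | 3.3, 3.5 |
| Last iterate, with $r\gtrsim D/\sqrt q$ and $1\le q\le K$ | $\Theta\big((q/K)^{1/4}\sigma D/\sqrt b\big)$ | 3.3, 3.4 |
| Weighted average | $\Theta(\sigma D/\sqrt{bK})$ | 3.6, 3.7 |
| Any convex combination | $\Omega(\sigma D/\sqrt{bK})$ | 3.7 |

**Outline.** Section 2 describes the algorithm and defines its error floor. Section 3 explains the method and states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the standard Euclidean norm, $\|x\|_H^2:=\langle x,Hx\rangle$, and $[x]_j$ for the $j$-th entry of $x$. The set $\mathcal C$ has diameter $D>0$, and linear minimizations return extreme points. On $\mathcal C$, the gradients $\nabla f_i$ are $L$-Lipschitz and bounded in norm by $G$. The noise level is
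$$\sigma^2:=\max_{x\in\mathcal C}\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|^2 .$$
The duality gap of a function $Q$ is $\operatorname{gap}_Q(y):=\max_{v\in\mathcal C}\langle\nabla Q(y),y-v\rangle$.

Fix $\mu\ge0$ such that $f+\frac\mu2\|\cdot\|^2$ is convex on $\mathcal C$, with $\mu=0$ if $f$ is convex. For $\nu\ge0$, let
$$\operatorname{err}_\nu(x):=f(x)-\min_{u\in\mathcal C}\Big\{f(u)+\frac\nu2\|u-x\|^2\Big\}\ge0 .$$
Then $\operatorname{err}_0(x)=f(x)-\min_{\mathcal C}f$. For $\nu\ge\mu$, we have $\operatorname{err}_\nu(x)=0$ exactly when $x$ is stationary. For all $\nu,\nu'\geq0$,
$$\operatorname{err}_\nu\le\operatorname{err}_{\nu'}+(\nu'-\nu)_+D^2/2.\tag{2}$$

### 2.2 The AdaSFW algorithm

Algorithm 1 is AdaSFW with the settings of Combettes et al. (2020, Sections 3.6 and 4.2).

**Algorithm 1** (AdaSFW). *Input:* $x_0\in\mathcal C$, integers $b,K\ge1$, learning rate $\eta>0$, offset $\delta>0$. For $t=0,1,\dots$:

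1. Let $\tilde\nabla_t$ be the mean of $\nabla f_i(x_t)$ over $b$ indices drawn independently and uniformly.
2. Set $H_t\leftarrow\operatorname{diag}\big(\delta+(\sum_{s\le t}\tilde\nabla_s^2)^{1/2}\big)$, entry-wise.
3. Set $Q_t(y):=\langle\tilde\nabla_t,y-x_t\rangle+\frac1{2\eta}\|y-x_t\|_{H_t}^2$ and $y_0\leftarrow x_t$.
4. For $k=0,\dots,K-1$, pick $v_k\in\arg\min_{v\in\mathcal C}\langle\nabla Q_t(y_k),v\rangle$ and let $y_{k+1}$ minimize $Q_t$ on the segment $[y_k,v_k]$.
5. Set $x_{t+1}\leftarrow y_K$.

Let $\lambda_t^-$ and $\lambda_t^+$ be the smallest and largest diagonal entries of $H_t$, with $H_{-1}:=\delta I$, and let $\kappa_t:=\lambda_t^+/\lambda_t^-$. To each run we associate
$$\kappa:=\limsup_{t\to\infty}\kappa_t,\qquad r:=\liminf_{t\to\infty}\operatorname{dist}(x_t,\operatorname{ext}\mathcal C),$$
and, when $\kappa<\infty$, the *error floor*
$$\Phi:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\operatorname{err}_{\mu\kappa}(x_t).$$
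For convex $f$, this is the limiting average suboptimality. The condition $\kappa<\infty$ does not require clipping. For instance, if $\frac1m\sum_i[\nabla f_i(x)]_j^2\ge s^2>0$ for all $j$ and $x\in\mathcal C$, then $\kappa\le G/s$ almost surely, by the strong law for bounded martingale differences.

### 2.3 Matching pursuit

Let $\mathcal A$ be a finite set of nonzero vectors with $0\in\operatorname{conv}\mathcal A$. Starting from $p_0$, matching pursuit (MP) (Mallat and Zhang, 1993) iterates
$$a_k\in\arg\max_{a\in\mathcal A}\langle p_k,a\rangle,\qquad p_{k+1}=p_k-\frac{\langle p_k,a_k\rangle}{\|a_k\|^2}\,a_k .$$
Thus the residual $p_{k+1}$ is the orthogonal projection of $p_k$ onto $a_k^\perp$. When the steps are small, the inner loop of AdaSFW behaves like MP over $\operatorname{ext}\mathcal C-x_t$. Related connections appear in Locatello et al. (2017) and Combettes and Pokutta (2020). The vectors of $\mathcal A$ are not normalized here, and this is the source of the dependence on $r$.

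## 3 The error floor of AdaSFW

### 3.1 Our approach

An inexact projection adds its duality gap to the regret of AdaGrad. The usual bounds on this gap scale with the curvature of $Q_t$, which grows like $\sqrt t$, so they are useless for fixed $K$. We instead bound the gap by the *decrease of $Q_t$ achieved by the inner loop*. That decrease comes either from a decrease of $f$ or from the noise. The decreases of $f$ telescope, so only the noise remains in the long run.

The bound on the last gap exploits the fact that a late vertex was available at all earlier iterations. If it is attractive now and was not before, the iterates must have moved away from it. Greedy choices limit how strongly the steps can be aligned. We compare these two constraints on a weighted sum of displacements, with weights given by the backward running minimum of the gaps. The closest earlier estimate we know is the $\mathcal O(K^{-1/3})$ last-iterate bound of Tsipory et al. (2025) on the squared residuals of greedy projections, which corresponds to the exponent $1/6$ on our scale.

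For the lower bounds, we build an MP run that adds one coordinate per step, as in Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023). Our run is designed so that its gaps increase. We trigger it with rare samples and show that it traps the stochastic iterates. This last step is a lock-in argument in the spirit of Borkar (2002).

### 3.2 The inner loop

Let $|\cdot|$ be any Euclidean norm, and let $y_0,\dots,y_K$ be generated by Line 4 on $Q(y)=\frac12|y-z|^2$. Define
$$\bar y:=\sum_{k=1}^K\omega_ky_k,\qquad\omega_k:=\frac{2(K+1-k)}{K(K+1)},\qquad W(y):=2\big(Q(y_0)-Q(y)\big).\tag{3}$$
We use the convention $1/0=+\infty$.

**Lemma 3.1.** *Suppose that $\mathcal C$ has diameter at most $\Delta$ for $|\cdot|$, that $W(y_K)\le\Delta^2$, and that $|v_k-y_k|\ge r_0\ge0$ for all $k<K$. Then*
$$\operatorname{gap}_Q(y_K)\le\min\Big\{2,\Big(\frac{32\Delta^2}{r_0^2K}\Big)^{1/4}\Big\}\Delta\sqrt{W(y_K)},\qquad\operatorname{gap}_Q(\bar y)\le\frac{4\Delta\sqrt{W(\bar y)}}{\sqrt{K+1}} .$$

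This gives the last-iterate rate of FW on projection problems.

**Theorem 3.2.** *Let $K\ge4$ and $Q=\frac12\|\cdot-z\|^2$. If $\|v_k-y_k\|\ge r_0$ for $\lfloor K/2\rfloor\le k<K$, then*
$$\operatorname{gap}_Q(y_K)\le8D^2\min\big\{K^{-1/2},(D/r_0)^{1/2}K^{-3/4}\big\}.$$
*Conversely, for each $q\in\{1,\dots,K\}$, there is an instance with $D\le4$ and $r_0=q^{-1/2}$ on which $\operatorname{gap}_Q(y_K)\ge q^{1/4}K^{-3/4}/20$.*

### 3.3 AdaSFW with the last inner iterate

**Theorem 3.3.** *Run Algorithm 1 with any $b,K,\eta,\delta$. Almost surely on the event $\{\kappa<\infty\}$,*
$$\Phi\le\min\Big\{2,\Big(\frac{32\kappa D^2}{r^2K}\Big)^{1/4}\Big\}\frac{\sqrt\kappa\,\sigma D}{\sqrt b}.$$

The bound involves neither $G$ nor $L$ nor $\eta$. It is attained throughout the range $D/\sqrt K\lesssim r\lesssim D$. In the next two statements, $c>0$ is an absolute constant.

**Theorem 3.4.** *Let $K\ge2$, $b\ge1$, $\bar\eta>0$, and $q\in\{1,\dots,K\}$. There is an instance of (1) in $\mathbb R^{K+2}$, with convex $f_i$ and $\sigma>0$, and a start point with the following property. For all $\eta\le\bar\eta$ and $\delta>0$, with probability at least $0.99$, Algorithm 1 satisfies $\kappa\le2$, $r\ge D/(8\sqrt q)$, and*
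$$f(x_t)-\min_{\mathcal C}f\ge c\Big(\frac qK\Big)^{1/4}\frac{\sigma D}{\sqrt b}\qquad\text{for all }t\ge0.$$

On this event, Theorem 3.3 gives $\Phi\le8\sqrt2\,(q/K)^{1/4}\sigma D/\sqrt b$, so the bounds match. For $q=K$, the floor does not decrease with $K$. This phenomenon does not require a high dimension.

**Theorem 3.5.** *Let $K\ge2$, $b\ge1$, and $\bar\eta>0$. There is an instance of (1) on a polytope in $\mathbb R^5$ with at most eight vertices, with convex $f_i$ and $\sigma>0$, and a start point with the following property. For all $\eta\le\bar\eta$ and $\delta>0$, with probability at least $0.99$, Algorithm 1 satisfies $\kappa\le2$ and*
$$f(x_t)-\min_{\mathcal C}f\ge\frac{c\,\sigma D}{\sqrt b}\qquad\text{for all }t\ge0.$$

### 3.4 AdaSFW with averaged inner iterates

**Algorithm 2** (Averaged AdaSFW). Run Algorithm 1 with Line 5 replaced by $x_{t+1}\leftarrow\bar y$, as defined in (3).

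The weights decrease with $k$, contrary to the usual averaging schemes. The gap at $y_k$ is charged to the progress of the $k$-th step, and $\bar y$ inherits that progress only through $y_k,\dots,y_K$. Late iterates therefore receive little weight.

**Theorem 3.6.** *Run Algorithm 2 with any $b,K,\eta,\delta$. Almost surely on the event $\{\kappa<\infty\}$,*
$$\Phi\le\frac{4\sqrt\kappa\,\sigma D}{\sqrt{b(K+1)}}.$$

No other convex combination does better, even for linear functions on the $\ell_1$-ball.

**Theorem 3.7.** *Let $K,b\ge1$, let $\mathcal C$ be the unit $\ell_1$-ball of $\mathbb R^{4K+1}$, and let $x_0=0$. There are linear functions $f_i$ with $\sigma>0$ and the following property. Replace Line 5 by any rule that selects $x_{t+1}\in\operatorname{conv}\{x_t,v_0,\dots,v_{K-1}\}$. Then, for all $\eta,\delta>0$, almost surely $\kappa\le5$ and*
$$f(x_t)-\min_{\mathcal C}f\ge\frac{\sigma D}{20\sqrt{bK}}\qquad\text{for all }t\ge0.$$

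### 3.5 Practical recommendations

Algorithm 2 stores one more vector than Algorithm 1 and makes the same number of oracle calls. Its floor is at most $\varepsilon$ as soon as $b(K+1)\ge16\kappa\sigma^2D^2/\varepsilon^2$. For a given $\kappa$, one can therefore increase whichever of $b$ and $K$ is cheaper. For Algorithm 1, halving the worst-case floor takes four times as many samples, or sixteen times as many inner iterations. The second option works only away from the extreme points. These are worst-case statements, and we have not run experiments.

## 4 Final remarks

We have determined, up to absolute constants, how the error floor of AdaSFW depends on the noise, the batch-size, the number of inner iterations, and the distance to the extreme points. Weighted averaging makes inner iterations and samples interchangeable.

Our lower bounds have bounded $\kappa$, so we do not claim that the dependence on $\kappa$ is optimal. The instances of Theorems 3.4 and 3.5 depend on $K$, $b$, and $\bar\eta$. They lie in a hyperplane and use a linear term that vanishes on $\mathcal C$ to keep the metric nearly scalar. Theorem 3.7 covers all convex combinations of the points found by FW, but not other inner solvers. The effect of away steps or momentum on the floor is left open.

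## Appendix A. Proofs

### A.1 The inner loop

The first lemma covers both FW and MP.

**Lemma A.1.** *Let $p_0,\dots,p_K$ and $a_0,\dots,a_K$ be vectors of a Euclidean space, with $p_{k+1}=p_k-\gamma_ka_k$ and $\gamma_k\ge0$. Put $g_k:=\langle p_k,a_k\rangle$, $E_k:=\|p_k\|^2-\|p_{k+1}\|^2$, and $E:=\sum_{k<K}E_k$. Assume that*

*(a) $\gamma_k\|a_k\|^2\le g_k\le\Delta\sqrt{E_k}$ for $k<K$;*

*(b) $\langle p_j,a_k\rangle\le g_j$ for $j\le k\le K$;*

*(c) $\|a_k\|\le\Delta$ for $k\le K$, and $\|a_k\|\ge r_0\geq0$ for $k<K$.*

*Then $g_{k+1}\le2\Delta\sqrt{E_k}$ for $k<K$. Moreover, with $\chi:=\Delta^2/(r_0^2K)$,*
$$g_K\le\min\{2,(32\chi)^{1/4}\}\,\Delta\sqrt E.$$

*Proof.* By (a),
$$E_k=2\gamma_kg_k-\gamma_k^2\|a_k\|^2\ge\gamma_kg_k\ge\|\gamma_ka_k\|^2.\tag{4}$$
Hence $g_{k+1}=\langle p_k,a_{k+1}\rangle-\langle\gamma_ka_k,a_{k+1}\rangle\le g_k+\Delta\sqrt{E_k}\le2\Delta\sqrt{E_k}$. In particular, $g_K\le2\Delta\sqrt E$.

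Now assume $r_0>0$ and $g_K>0$, and let
$$\ell:=\min_{k<K}g_k\le\Delta\sqrt{E/K},\qquad\tau:=\frac{r_0g_K}{2\Delta}\le\frac{g_K}2 .$$
If $\tau\le\ell$, then $g_K\le2\Delta\sqrt{\chi E}$. Taking the geometric mean with the previous bound gives $g_K\le2\chi^{1/4}\Delta\sqrt E$, and we are done. So assume $\ell<\tau$.

Let $z_k:=p_k-p_K=\sum_{i=k}^{K-1}\gamma_ia_i$. Since $\langle p_k+p_K,z_k\rangle=\sum_{i=k}^{K-1}E_i$, assumption (b) and (4) give, for $j\le k<K$,
$$\langle z_j,z_k\rangle=\langle p_j+p_k,z_k\rangle-\sum_{i=k}^{K-1}E_i\le\sum_{i=k}^{K-1}\gamma_i(g_j+g_k-g_i).\tag{5}$$
For $s\in[0,\tau)$, let $\bar s:=\max\{s,\ell\}$, and let $j(s)$ be the largest $k<K$ with $g_k\le\bar s$. We bound the norm of
$$Z:=\int_0^\tau z_{j(s)}\,ds$$
from both sides. By (b), $-\langle z_{j(s)},a_K\rangle\ge g_K-g_{j(s)}\ge g_K/2$. Therefore
$$\|Z\|\ge\frac{\tau g_K}{2\Delta}=\frac{\tau^2}{r_0}.\tag{6}$$

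Let $k_0:=j(0)$ and $M_i:=\min\{\tau,g_{i+1},\dots,g_{K-1}\}$. Then $M_{k_0-1}=\ell$, $M_{K-1}=\tau$, and $M_{i-1}=\min\{M_i,g_i\}$. For $i\ge k_0$, we have $M_i>\ell$, and $j(s)\le i$ holds if and only if $s<M_i$. Using (5) and $\int_0^{M_i}\bar s\,ds=(M_i^2+\ell^2)/2$,
$$\|Z\|^2\le\sum_{i=k_0}^{K-1}\gamma_i\int_0^{M_i}\!\!\int_0^{M_i}(\bar s+\bar s'-g_i)\,ds\,ds'=\sum_{i=k_0}^{K-1}\gamma_i\big[\ell^2g_i+(M_i^2+\ell^2)(M_i-g_i)\big].$$
By (a) and (c), $\gamma_i\le g_i/r_0^2$. Thus
$$\gamma_i(M_i-g_i)_+\le\frac{g_i(M_i-g_i)_+}{r_0^2}\le\frac{M_i^2-M_{i-1}^2}{2r_0^2}.$$
Telescoping and using (4),
$$\|Z\|^2\le\ell^2E+\frac{(\tau^2+\ell^2)(\tau^2-\ell^2)}{2r_0^2}\le\ell^2E+\frac{\tau^4}{2r_0^2}.$$
With (6), this gives $\tau^4\le2r_0^2\ell^2E\le2r_0^2\Delta^2E^2/K$. Substituting the value of $\tau$ yields $g_K^4\le32\chi\Delta^4E^2$. ∎

*Proof of Lemma 3.1.* We work with the inner product of $|\cdot|$. Let $v_K$ attain the duality gap at $y_K$. Put $p_k:=z-y_k$ and $a_k:=v_k-y_k$, so that $g_k=\operatorname{gap}_Q(y_k)$ and $E=W(y_K)$. The line search uses $\gamma_k=\min\{g_k/|a_k|^2,1\}$, with $\gamma_k:=0$ if $a_k=0$.

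If $\gamma_k<1$, then $g_k=|a_k|\sqrt{E_k}$. If $\gamma_k=1$, then $g_k\le E_k\le\Delta\sqrt{E_k}$, because $E\le\Delta^2$. So (a) holds. For $j\le k$, the inequality $Q(y_k)\le Q(y_j)$ implies $\langle p_j,y_k-y_j\rangle\ge0$. Hence $\langle p_j,a_k\rangle\le\langle p_j,v_k-y_j\rangle\le g_j$, which is (b). Assumption (c) is immediate, and Lemma A.1 gives the first bound.

For the second, let $\Omega_k:=\sum_{j\ge k}\omega_j=\frac{(K+1-k)(K+2-k)}{K(K+1)}$. Then $\sum_k\omega_k^2/\Omega_k\le4/(K+1)$. By convexity of $Q$, we have $W(\bar y)\ge\sum_k\Omega_kE_{k-1}$. The function $\operatorname{gap}_Q$ is a maximum of convex quadratics, so it is convex too. By Lemma A.1 and the Cauchy-Schwarz inequality,
$$\operatorname{gap}_Q(\bar y)\le\sum_{k=1}^K\omega_kg_k\le2\Delta\sum_{k=1}^K\omega_k\sqrt{E_{k-1}}\le\frac{4\Delta\sqrt{W(\bar y)}}{\sqrt{K+1}}.\qquad∎$$

The next construction is used for Theorems 3.2 and 3.4.

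**Lemma A.2.** *Let $K\ge2$ and $q\in\{1,\dots,K\}$. There exist a unit vector $p_0$ and a basis $a_0,\dots,a_K$ of $\mathbb R^{K+1}$, all of unit norm except $\|a_{K-1}\|=q^{-1/2}$, with the following properties. Set $g_k:=\langle p_k,a_k\rangle$, $\gamma_k:=g_k/\|a_k\|^2$, and $p_{k+1}:=p_k-\gamma_ka_k$. Then*

*(i) $\langle p_j,a_k\rangle=g_j>0$ for $j\le k\le K$;*

*(ii) $0\le\langle p_j,a_k\rangle\le g_j/2$ for $k<j<K$;*

*(iii) $-1<\langle a_k,a_K\rangle<0$ for $k<K$;*

*(iv) $g_K\ge\frac32g_0$ and $g_K\ge\frac3{10}(q/K)^{1/4}$.*

*Proof.* Take an orthonormal basis $p_0,e_0,\dots,e_{K-1}$. For $k<K$, let $n_k:=q+K-1-k$ and $s_k:=1/(4n_k)$. Let $s_K:=1$. Define
$$c_0:=\sqrt{s_0}\,p_0,\qquad c_{k+1}:=c_k-\sqrt{s_{k+1}-s_k}\,e_k,\qquad a_k:=c_k+\nu_ke_k\quad(k<K),\qquad a_K:=c_K,$$
where $\nu_k:=\sqrt{1-s_k}$ for $k\le K-2$ and $\nu_{K-1}:=\sqrt{3/(4q)}$. Since $\|c_k\|^2=s_k$, the norms are as claimed. Since $a_k-c_{k+1}$ is a nonzero multiple of $e_k$, backward induction shows that the $a_k$ span the space.

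For $j<k$, we have $\langle a_j,a_k\rangle=-t_j$, where $t_j:=\nu_j\sqrt{s_{j+1}-s_j}-s_j$. For $j\le K-2$, we have $n_j\geq2$ and
$$t_j=\frac1{2n_j}\sqrt{\frac{n_j-1/4}{n_j-1}}-\frac1{4n_j}\in\Big[\frac1{4n_j},\frac1{2n_j}\Big].$$
Also $1>t_{K-1}\ge\frac3{4\sqrt q}-\frac1{4q}>0$. This proves (iii).

We have $\langle p_0,a_k\rangle=\sqrt{s_0}$ for all $k$. Induction on $j$ gives (i), with $g_{j+1}=g_j(1+t_j/\|a_j\|^2)$. For $k<j<K$, the identity $\langle p_{k+1},a_k\rangle=0$ gives
$$\langle p_j,a_k\rangle=t_k\sum_{i=k+1}^{j-1}g_i\in[0,t_kn_kg_j],$$
which proves (ii).

Finally, $(1+\frac1{4n})^4\ge\frac{n+1}n$ implies $g_{K-1}\ge g_0\big(\frac{n_0+1}{q+1}\big)^{1/4}$. Moreover, $g_K=(1+qt_{K-1})g_{K-1}\ge\frac34(1+\sqrt q)g_{K-1}$. Hence $g_K\ge\frac32g_0$. Using $g_0=1/(2\sqrt{n_0})$, $1+\sqrt q\ge\sqrt{q+1}$, and $n_0\le2K$, we also get $g_K\ge\frac38\big(\frac{q+1}{n_0}\big)^{1/4}\ge\frac3{10}(q/K)^{1/4}$. ∎

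*Proof of Theorem 3.2.* FW with line search satisfies $Q(y_k)-\min_{\mathcal C}Q\le2D^2/(k+2)$ for $k\ge1$ (Jaggi, 2013, Theorem 1). Apply Lemma 3.1 to the last $\lceil K/2\rceil$ iterations, with $\Delta=D$. For these, $W\le4D^2/(\lfloor K/2\rfloor+2)\le\min\{D^2,8D^2/K\}$. The upper bound follows.

For the converse, take the vectors of Lemma A.2 and let $\lambda:=1/(4\sqrt{2K})$. We have $\sum_{k<K}\gamma_k^2\|a_k\|^2\le1$ and $\sum_{k<K}\|a_k\|^{-2}\le2K$, so $\lambda\sum_{k<K}\gamma_k\le1/4$. For $k\le K$, set
$$y_k:=\lambda(p_0-p_k),\qquad\theta_k:=1+2\lambda\sum_{i=k}^{K-1}\gamma_i\in[1,\tfrac32],\qquad v_k:=y_k+\theta_ka_k.$$
Let $z:=\lambda p_0$ and $\mathcal C:=\operatorname{conv}\{y_0,v_0,\dots,v_K\}$. Then $D\le4$, $\|v_k-y_k\|\ge q^{-1/2}$, and $\nabla Q(y_j)=-\lambda p_j$.

Fix $j<K$. We have $\langle p_j,v_j-y_j\rangle=\theta_jg_j$. For $k>j$, property (i) gives
$$\langle p_j,v_k-y_j\rangle=\Big(\theta_k+\lambda\sum_{i=j}^{k-1}\gamma_i\Big)g_j<\theta_jg_j.$$
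By (ii), $\langle p_j,y_k-y_j\rangle\le0$ for $k\le j$, and so $\langle p_j,v_k-y_j\rangle\le\frac34g_j$ for $k<j$. Thus $v_j$ is the unique answer of the oracle at $y_j$. The line search takes the step $\lambda\gamma_j/\theta_j<1$ and returns $y_{j+1}$. By (iv), $\operatorname{gap}_Q(y_K)\ge\lambda g_K\ge q^{1/4}K^{-3/4}/20$. ∎

### A.2 Upper bounds on the error floor

*Proof of Theorems 3.3 and 3.6.* Let $\phi:=\min\{2,(32\kappa D^2/(r^2K))^{1/4}\}$ for Algorithm 1, and $\phi:=4/\sqrt{K+1}$ for Algorithm 2. We work on $\{\kappa<\infty\}$ and show that $\Phi\le\phi\sqrt\kappa\,\sigma D/\sqrt b$. We may assume $\mu>0$. Indeed, a convex $f$ admits every $\mu>0$, and (2) allows us to let $\mu\downarrow0$ along a sequence.

**Step 1: the inner loop.** Define
$$|\cdot|_t:=\frac{\|\cdot\|_{H_t}}{\sqrt\eta},\qquad z_t:=x_t-\eta H_t^{-1}\tilde\nabla_t,\qquad\zeta_t:=|x_t-z_t|_t,\qquad\Delta_t:=D\sqrt{\lambda_t^+/\eta}.$$
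Then $Q_t(y)=\frac12|y-z_t|_t^2-\frac12\zeta_t^2$ and $\zeta_t^2=\eta\sum_j[\tilde\nabla_t]_j^2/[H_t]_{jj}$. We have $\operatorname{tr}H_T=\mathcal O(\sqrt T)$. The inequality $(A-A')/\sqrt A\le2(\sqrt A-\sqrt{A'})$ gives the usual AdaGrad estimate
$$\sum_{t\le T}\zeta_t^2\le2\eta\operatorname{tr}H_T=\mathcal O(\sqrt T).$$
Also $\zeta_t\to0$, since for each $j$ either $[H_t]_{jj}\to\infty$ or $[\tilde\nabla_t]_j\to0$.

If $y$ is an inner iterate or $x_{t+1}$, then $Q_t(y)\le0$. Hence
$$\|y-x_t\|\le2\zeta_t\sqrt{\eta/\lambda_t^-}\to0.\tag{7}$$
So, for any $r'\in(0,r)$ and all large $t$, we have $|v_k-y_k|_t\ge r'\sqrt{\lambda_t^-/\eta}$. Moreover $-2Q_t(y_K)\le\zeta_t^2\le\Delta_t^2$ for large $t$. Put $\Gamma_t:=\operatorname{gap}_{Q_t}(x_{t+1})$ and $W_t:=-2Q_t(x_{t+1})$. By Lemma 3.1, for every $\phi'>\phi$ and all large $t$,
$$\Gamma_t\le\phi'\Delta_t\sqrt{W_t}.\tag{8}$$

**Step 2: only the noise persists.** Let $\xi_t:=\tilde\nabla_t-\nabla f(x_t)$ and $d_t:=x_{t+1}-x_t$. By smoothness, Young's inequality, and (7),
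$$f(x_{t+1})-f(x_t)\le Q_t(x_{t+1})-\tfrac12|d_t|_t^2-\langle\xi_t,d_t\rangle+\tfrac L2\|d_t\|^2\le-\frac{W_t}2+\frac\eta{2\lambda_t^-}\big(\|\xi_t\|^2+4L\zeta_t^2\big).$$
Therefore
$$\Delta_t^2W_t\le2\Delta_t^2\big(f(x_t)-f(x_{t+1})\big)+\kappa_tD^2\big(\|\xi_t\|^2+4L\zeta_t^2\big).$$
Since $\Delta_t$ is nondecreasing, summation by parts gives $\sum_{t<T}\Delta_t^2(f(x_t)-f(x_{t+1}))\le\Delta_T^2GD=\mathcal O(\sqrt T)$. By the strong law for bounded martingale differences, $\limsup_T\frac1T\sum_{t<T}\|\xi_t\|^2\le\sigma^2/b$ almost surely. With (8) and the Cauchy-Schwarz inequality,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Gamma_t\le\frac{\phi\sqrt\kappa\,\sigma D}{\sqrt b}.\tag{9}$$

**Step 3: from gaps to errors.** For $u\in\mathcal C$, the definition of $\Gamma_t$ gives
$$|x_{t+1}-u|_t^2\le|z_t-u|_t^2+2\Gamma_t=|x_t-u|_t^2-2\langle\tilde\nabla_t,x_t-u\rangle+\zeta_t^2+2\Gamma_t.\tag{10}$$
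We use a Moreau envelope as a potential, following Davis and Drusvyatskiy (2019) and Alacaoglu et al. (2021):
$$\Psi_t:=\min_{u\in\mathcal C}\Big\{\frac{\lambda_{t-1}^-}{\eta\mu}\big(f(u)-\min_{\mathcal C}f\big)+\frac12|x_t-u|_{t-1}^2\Big\}\ge0.$$
Choose a minimizer $u_t$ before the batch of iteration $t$ is drawn. Evaluating the objective of $\Psi_{t+1}$ at $u_t$ and using (10),
$$\Psi_{t+1}\le\Psi_t-\langle\tilde\nabla_t,x_t-u_t\rangle+\Gamma_t+\frac{\zeta_t^2}2+\frac{GD}{\eta\mu}(\lambda_t^--\lambda_{t-1}^-)+\frac{D^2}{2\eta}\operatorname{tr}(H_t-H_{t-1}).$$
The last three terms sum to $\mathcal O(\sqrt T)$, and the $\langle\xi_t,x_t-u_t\rangle$ are bounded martingale differences. Hence, almost surely,
$$\sum_{t<T}\langle\nabla f(x_t),x_t-u_t\rangle\le\sum_{t<T}\Gamma_t+o(T).\tag{11}$$
By the convexity of $f+\frac\mu2\|\cdot\|^2$ and the choice of $u_t$,
$$\langle\nabla f(x_t),x_t-u_t\rangle\ge f(x_t)-f(u_t)-\frac\mu{2\lambda_{t-1}^-}\|x_t-u_t\|_{H_{t-1}}^2\ge\operatorname{err}_{\mu\kappa_{t-1}}(x_t).$$
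Since $(\kappa_{t-1}-\kappa)_+\to0$, the result follows from (2), (9), and (11). ∎

### A.3 Lower bounds for the last inner iterate

The next lemma turns one bad run of MP into a trap for Algorithm 1.

**Lemma A.3.** *Let $K\ge2$, $b\ge1$, and $\bar\eta>0$. Let $w,p_0$ be unit vectors of a Euclidean space $V$, and let $Sx:=2\langle x,w\rangle w-x$. Let $\mathcal A$ be a finite $S$-invariant set that spans $V$ and contains $\pm w$. Suppose that its elements have norms in $[r_0,2)$ with $r_0>0$, and that $|\langle a,w\rangle|<1$ for all $a\in\mathcal A\setminus\{\pm w\}$. Put $\beta:=\min\{1,(r_0^2K)^{-1/4}\}$. Assume that the first $K$ steps of MP from $p_0$ have unique maximizers, and that*
$$0\le\langle p_0,w\rangle\le\langle p_K,w\rangle-\beta/10.$$
*Then there is an instance of (1) in dimension $\dim V+1$, on a polytope with at most $|\mathcal A|$ vertices, with convex $f_i$, $D\le4$, and $0<\sigma D/\sqrt b\le1$, and with the following property. For all $\eta\le\bar\eta$ and $\delta>0$, with probability at least $0.99$, Algorithm 1 started at $0$ satisfies $\kappa\le2$, $r\ge r_0/2$, and $f(x_t)-\min_{\mathcal C}f\ge2\cdot10^{-5}\beta$ for all $t$.*

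*Proof.* Let $\epsilon:=5\cdot10^{-5}\beta$. Let $\mathcal P$ be the finite set of vectors
$$P=(1-N_1-N_2)\epsilon w+N_1p_0+N_2Sp_0,\qquad N_1,N_2\in\{0,1,\dots\},\quad N:=N_1+N_2\le b.\tag{12}$$

**Step 1: removing ties.** The polytope $\mathcal C:=\operatorname{conv}\mathcal A$ contains $0$ in its interior in $V$. Indeed, suppose $\langle p,a\rangle\le0$ for all $a\in\mathcal A$. Then $p\perp w$, so $\langle p,Sa\rangle=-\langle p,a\rangle$. Hence $p\perp\mathcal A$ and $p=0$.

Multiply each orbit $\{a,Sa\}$ other than $\{w\}$ and $\{-w\}$ by its own factor slightly larger than $1$. This preserves the hypotheses and the projections onto the hyperplanes $a^\perp$. Consider the finitely many nonzero vectors $p$ obtained from $\mathcal P$ by at most $K$ such projections. Each has $\max_a\langle p,a\rangle>0$. So, for generic factors, none has maximizers in two different orbits. Distinct $a$ and $Sa$ cannot both be maximizers either, because their midpoint $\langle a,w\rangle w$ is interior to $\mathcal C$.

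We keep the names $\mathcal A$ and $\mathcal C$ after rescaling. From any $P\in\mathcal P$, MP now has unique maximizers as long as the residual is nonzero. Let $\mathcal R(P)$ be the residual after $K$ steps. Then $\mathcal R(SP)=S\mathcal R(P)$ and $\mathcal R(p_0)=p_K$. From $\epsilon w$, the residual vanishes after one step.

**Step 2: cancelling the mean step.** MP satisfies the assumptions of Lemma A.1 with $\Delta=2$. Since $\pm w\in\mathcal A$, we obtain $|\langle\mathcal R(P),w\rangle|\le7\beta\|P\|$. In particular, $\langle p_0,w\rangle\le7\beta$.

For $\pi\in[0,10^{-3}]$, consider a random vector that takes the values
$$\epsilon w,\qquad\epsilon w+b(p_0-\epsilon w),\qquad\epsilon w+b(Sp_0-\epsilon w)\tag{13}$$
with probabilities $1-\pi/b$, $\pi/(2b)$, and $\pi/(2b)$. The mean $P$ of $b$ independent copies has the form (12), with $N\sim\operatorname{Bin}(b,\pi/b)$. By symmetry, $\mathsf E[P-\mathcal R(P)]=\psi(\pi)w$ for a polynomial $\psi$, and $\psi(0)=\epsilon>0$.

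If $N=1$, then $\langle P-\mathcal R(P),w\rangle\le-\beta/10$. If $N\ge2$, then $\|P\|\le2N$, so this quantity is at most $21\beta N$. Since $\Pr(N=1)\ge\pi-\pi^2$ and $\mathsf E[N1_{N\ge2}]\le\mathsf E[N(N-1)]\le\pi^2$,
$$\psi(\pi)\le\epsilon-(\pi-\pi^2)\beta/10+21\beta\pi^2.$$
The right-hand side is negative at $\pi=10^{-3}$. So $\psi$ has a root in $(0,10^{-3})$.

**Step 3: a restoring force.** Since $0$ is interior to $\mathcal C$, there is $\omega\in(0,1)$ such that every MP step multiplies the norm of the residual by at most $1-\omega$.

Fix a sufficiently small $\tau\in(0,\epsilon/8]$. For $P\in\mathcal P$ and a unit vector $u\in V$, compare any MP run from $P-\tau u$ with the run from $P$. While the latter has a nonzero residual, both runs choose the same vector, by uniqueness and finiteness. They apply the same projection and stay within distance $\tau$. Once the latter residual is zero, each step shrinks the former by the factor $1-\omega$.

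As $K\ge2$, the perturbed final residual $p'$ satisfies $\|p'-\mathcal R(P)\|\le\tau(1-\omega1_{P=\epsilon w})$. Thus
$$\langle u,P-\tau u-p'\rangle\le\langle u,P-\mathcal R(P)\rangle-\omega\tau1_{P=\epsilon w}=:Y(u,P).\tag{14}$$
Let $\varsigma:=\omega\tau/8$. Fix a rational $\pi\in(0,10^{-3})$ with $|\psi(\pi)|\le\varsigma$. Since $\Pr(N=0)\ge1-\pi$,
$$\mathsf E[Y(u,P)]\le-3\varsigma\qquad\text{for every unit }u\in V.\tag{15}$$

**Step 4: from MP to FW.** Let $x\in\mathcal C$, $\alpha>0$, and $p\in V$, and let $M$ be positive definite on $V$. Run Line 4 from $x$ on $y\mapsto-\langle p,y-x\rangle+\frac1{2\alpha}\|y-x\|_M^2$, and write $y_k=x+\alpha d_k$. Then $v_k\in\arg\max_{a\in\mathcal A}\langle p-Md_k,a\rangle$ and
$$d_{k+1}=d_k+\min\Big\{\frac{\langle p-Md_k,v_k-y_k\rangle}{\|v_k-y_k\|_M^2},\frac1\alpha\Big\}(v_k-y_k).$$
Suppose $(x,\alpha,M,p)\to(0,0,I,\bar p)$ along a sequence. Pass to a subsequence on which $v_0,\dots,v_{K-1}$ are constant. By induction, each $d_k$ converges, and the vectors $\bar p-\lim d_k$ form an MP run from $\bar p$.

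By (14) and compactness of the unit sphere, there is therefore $\rho>0$ with the following property. Whenever $\|x\|\le3\rho$, $\alpha\le\rho$, $\|M-I\|\le\rho$, and $p=P-\tau u$ with $P\in\mathcal P$ and $\|u\|=1$,
$$\langle u,d_K\rangle\le Y(u,P)+\varsigma.\tag{16}$$
Let $B:=\tau+\max_{P\in\mathcal P}\|P\|$, and decrease $\rho$ so that $\rho\le\min\{1/3,r_0/6,\epsilon/(24B)\}$. The inner loop does not increase its objective, so $\frac12\|d_K\|_M^2\le\langle p,d_K\rangle$. Hence $\|d_K\|\le3B$ whenever $\|p\|\le B$ and $\|M-I\|\le\rho$.

**Step 5: the instance.** Identify $V$ isometrically with the hyperplane $\mathbf 1^\perp\subset\mathbb R^{\dim V+1}$, where $\mathbf 1$ is the all-ones vector. Let $h$ be the Huber function, equal to $\tau\|x\|^2/(2\rho)$ for $\|x\|\le\rho$ and to $\tau(\|x\|-\rho/2)$ otherwise. Choose $z_1,\dots,z_m$ whose empirical distribution is the law (13), and set
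$$f_i(x):=-\langle z_i,x\rangle+h(x)+\Lambda\langle\mathbf 1,x\rangle,$$
where $\Lambda$ will be large. These functions are smooth and convex, and the last term vanishes on $\mathcal C$. We have $D\le4$ and $0<\sigma^2\le4\pi b$, so $\sigma D/\sqrt b\le1$.

The estimator is $\tilde\nabla_t=-P_t+\nabla h(x_t)+\Lambda\mathbf 1$, where the $P_t$ are independent copies of $P$. Its entries lie in $[\Lambda-B,\Lambda+B]$. Put
$$\alpha_t:=\frac\eta{\delta+\Lambda\sqrt{t+1}},\qquad M_t:=\frac{\alpha_tH_t}\eta.$$
Then $\|M_t-I\|\le B/\Lambda$ and $\alpha_t\le\bar\eta/\Lambda$. On $\mathcal C$, the function $Q_t$ is the objective of Step 4, with $x=x_t$, $\alpha=\alpha_t$, $p=P_t-\nabla h(x_t)$, and the quadratic form of $M_t$ restricted to $V$. Take $\Lambda$ so large that, for all $t$ and $\eta\le\bar\eta$,
$$B/\Lambda\le\rho,\qquad\alpha_t\le\rho,\qquad3B\alpha_t\le\rho,\qquad9B^2\alpha_t\le2\rho\varsigma.$$
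Then $\kappa_t\le2$ and $\|x_{t+1}-x_t\|\le\rho$ for all $t$.

**Step 6: the iterates are trapped.** Let $u_t:=x_t/\|x_t\|$, with $u_t:=w$ if $x_t=0$, and let $X_t:=Y(u_t,P_t)+2\varsigma$. The $|X_t|$ are bounded by a constant $B'$ independent of $\Lambda$. By (15), their conditional means given the past are at most $-\varsigma$.

If $\rho\le\|x_t\|\le3\rho$, then $\nabla h(x_t)=\tau u_t$, and (16) gives
$$\|x_{t+1}\|\le\|x_t\|+\alpha_t\langle u_t,d_K\rangle+\frac{\alpha_t^2\|d_K\|^2}{2\rho}\le\|x_t\|+\alpha_tX_t.$$
Suppose that $x_{t+1}$ is the first iterate of norm greater than $3\rho$. Let $s$ be the smallest index such that $x_s,\dots,x_t$ all have norm at least $\rho$. Then $\|x_s\|\le2\rho$, so $\sum_{j=s}^t\alpha_jX_j\ge\rho$.

Now fix $s\le t$ and put $A:=\sum_{j=s}^t\alpha_j$. We have $\sum_{j=s}^t\alpha_j^2\le\alpha_sA$ and
$$\frac A{\alpha_s}\ge(t-s+1)\sqrt{\frac{s+1}{t+1}}\ge\sqrt{t-s+1}.$$
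By the Azuma-Hoeffding inequality,
$$\Pr\Big(\sum_{j=s}^t\alpha_jX_j\ge\rho\Big)\le\exp\Big(-\frac{(\rho+\varsigma A)^2}{8B'^2\alpha_sA}\Big)\le\exp\big(-c_1\Lambda\sqrt{s+1}-c_1\sqrt{t-s+1}\big),$$
where $c_1>0$ is independent of $s,t,\Lambda,\delta$, and $\eta\le\bar\eta$. The sum over all $s\le t$ tends to zero as $\Lambda\to\infty$. So for $\Lambda$ large, with probability at least $0.99$, we have $\|x_t\|\le3\rho$ for all $t$.

On this event, $r\ge r_0-3\rho\ge r_0/2$. Also $\langle\mathsf EP,w\rangle=(1-\pi)\epsilon+\pi\langle p_0,w\rangle\ge3\epsilon/4$. Therefore
$$f(x_t)-\min_{\mathcal C}f\ge f(x_t)-f(w)\ge\tfrac34\epsilon-\tau-3\rho B\ge\epsilon/2.\qquad∎$$

*Proof of Theorem 3.4.* Take the vectors of Lemma A.2, let $w:=a_K$, and set
$$\mathcal A:=\{\pm w\}\cup\{\theta_ka_k,\ \theta_kSa_k:k<K\},$$
where $\theta_0>\dots>\theta_{K-1}>1$ are close to $1$. By (iii), the conditions of Lemma A.3 on $\mathcal A$ hold with $r_0=q^{-1/2}$, and $\beta=(q/K)^{1/4}$.

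Let $j<K$. By (i)–(iii), $p_j$ has negative inner products with $-w$ and with every $Sa_k=2\langle a_k,w\rangle w-a_k$, $k<K$. By (i) and (ii), its unique maximizer is then $\theta_ja_j$. So MP generates $p_0,\dots,p_K$. By (iv), $\langle p_K-p_0,w\rangle=g_K-g_0\ge g_K/3\ge\beta/10$, and $\langle p_0,w\rangle=g_0>0$. Lemma A.3 gives the result with $c=2\cdot10^{-5}$. ∎

*Proof of Theorem 3.5.* In $V=\mathbb R^4$, take orthonormal vectors $w,e$. In the plane orthogonal to both, take unit vectors $a,a'$ at an angle of $60^\circ$ and a unit vector $\tilde p\perp a'$. Set
$$\mathcal A:=\{\pm w,\ \pm a,\ \pm a',\ 2^{1-K}(\pm e-w)\},\qquad p_0:=(\tilde p+e)/\sqrt2.$$
The conditions of Lemma A.3 on $\mathcal A$ hold with $r_0=2^{-K}$, and $\beta=1$.

While MP selects vectors of the plane, it alternates between the lines spanned by $a$ and $a'$, and it halves the norm of the planar part of the residual at each step. After $k$ such steps, the best inner product of $\sqrt2\,p_k$ with a planar vector is $\frac{\sqrt3}22^{-k}$, attained once. The only other positive inner product is $2^{1-K}$, with $2^{1-K}(e-w)$. Hence MP selects planar vectors for $k\le K-2$ and the short vector for $k=K-1$, without ties.

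The last step replaces the component $e$ by $(e+w)/2$. So $\langle p_0,w\rangle=0$ and $\langle p_K,w\rangle=1/(2\sqrt2)>1/10$, and Lemma A.3 applies. ∎

### A.4 Lower bound for all convex combinations

*Proof of Theorem 3.7.* Let $n:=4K+1$, $m:=2b$, and $s:=(1,\dots,1,0)\in\mathbb R^n$. Set
$$f_i(x):=\big(b\,1_{i=1}-\tfrac12\big)\langle s,x\rangle-\tfrac17[x]_n.$$
Then $f(x)=-[x]_n/7$, $D=2$, and $0<\sigma^2\le2Kb$. Since $1/7\ge2\sqrt2/20$, the error bound follows if $[x_t]_n=0$ for all $t$.

Let $e_1,\dots,e_n$ be the canonical basis. The estimator is $\tilde\nabla_t=c_ts-e_n/7$, where the $c_t+\frac12$ are independent with law $\operatorname{Bin}(b,\frac1{2b})$. Thus $|c_t|\ge\frac12$ and $\mathsf E[c_t^2]\in[\frac14,\frac12]$. The strong law gives $\kappa\le7/\sqrt2<5$. The first $4K$ diagonal entries of $H_t$ are equal, and we write them as $\eta/\alpha$.

Assume that $[x_t]_n=0$ and that $v_0,\dots,v_{k-1}\notin\{\pm e_n\}$ for some $k<K$. On $e_n^\perp$, the function $Q_t$ equals $\frac1{2\alpha}\|y-x_t+\alpha c_ts\|^2$ up to a constant. As in (4), the line search gives
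$$\sum_{j<k}\|y_{j+1}-y_j\|^2\le4K\alpha^2c_t^2.$$
Let $U\subset\{1,\dots,4K\}$ be the set of coordinates not used by $v_0,\dots,v_{k-1}$, so that $|U|\ge3K$. If $j<k$ and $v_j=\pm e_i$, then, with $\gamma_j$ the step-size,
$$\sum_{l\in U}\big|[y_{j+1}-y_j]_l\big|=\gamma_j\sum_{l\in U}\big|[y_j]_l\big|\le\gamma_j\big(1-|[y_j]_i|\big)\le\|y_{j+1}-y_j\|.$$
Summing over $j$ and using the Cauchy-Schwarz inequality, $\sum_{l\in U}|[y_k-x_t]_l|\le2K\alpha|c_t|$. So some $l\in U$ has $|[y_k-x_t]_l|\le\frac23\alpha|c_t|$. For this $l$,
$$\big|[\nabla Q_t(y_k)]_l\big|\ge\frac{|c_t|}3\ge\frac16>\frac17=\big|[\nabla Q_t(y_k)]_n\big|.$$
Hence $v_k\notin\{\pm e_n\}$. By induction on $k$, all of $x_t,v_0,\dots,v_{K-1}$ lie in $e_n^\perp$, and so does $x_{t+1}$. Induction on $t$ completes the proof. ∎
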